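# THE CRITICAL MIXING CONSTANT FOR THE UNIFORM STRONG CONVERGENCE RATE OF NEAREST NEIGHBOR DENSITY ESTIMATION FROM φ-MIXING SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the $k_n$-NN estimate of a density $f$ on $R^d$ satisfying a Hölder condition of order $\lambda\in(0,2]$. For independent samples and $d=1$, Yang and Zhao proved that a suitable $k_n$ gives

$$\sup_x|\hat f_n(x)-f(x)|=O\big((\log n/n)^{\lambda/(d+3\lambda)}\big)\quad a.s.$$

We prove this in every dimension for stationary φ-mixing samples, with no rate assumed for φ, provided that the absolute regularity coefficients satisfy

$$\limsup_{n\to\infty}\beta(n)\frac{\sqrt{\log n}}{\log\log n}<b_*.$$

The constant $b_*$ is explicit, and equals $\sqrt{(d+\lambda)/(16\pi\lambda)}$ when $\lambda\le d$. It cannot be replaced by a larger number, whatever the nonrandom sequence $k_n$. For slower bounds on $\beta(n)$ that vary regularly in $\log n$, we find the exact constant in the exponent of the worst-case loss of rate.

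## §1. Introduction

Let $(X_i)_{i\in Z}$ be a strictly stationary sequence in $R^d$ with marginal law $\mu$ and density $f$. The estimator of Loftsgaarden and Quesenberry [1] is

$$\hat f_n(x)=\frac{k}{n|B(x,a_n(x))|}.\tag{1}$$

Here $k=k_n\in\{1,\dots,n\}$ is nonrandom, $|\cdot|$ denotes volume, and $B(x,a_n(x))$ is the smallest closed ball about $x$ containing at least $k$ of $X_1,\dots,X_n$. We say that $f$ satisfies the *λ-condition* if $0<\lambda\le1$ and $f$ is Hölder of order $\lambda$ on $R^d$, or if $1<\lambda\le2$ and $\nabla f$ is Hölder of order $\lambda-1$. Put

$$\Delta_n=\sup_x|\hat f_n(x)-f(x)|,\qquad \alpha=\frac{\lambda}{d+3\lambda},\qquad \gamma=1-2\alpha=\frac{d+\lambda}{d+3\lambda}.$$

Strong uniform consistency for independent samples is due to Devroye and Wagner [2]. The work closest to ours is the following.

1) For independent samples and $d=1$, Yang and Zhao [3], sharpening results of Chen Xiru, obtained $\Delta_n=O((\log n/n)^\alpha)$ a.s. They also showed that $o(n^{-\alpha})$ is in general impossible. Mack [4] and Zhao and Lai [5] obtained rates under further restrictions on $f$ where it is small. Finite-sample bounds in $R^d$ are given in [6].

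2) For dependent samples, nearest neighbor density estimates were studied under mixing in [7] and under negative dependence in [8]. Gao, Hou and Lin [9] treat $a_n(x)$ at a fixed point under polynomial and geometric strong mixing.

3) For kernel estimates, Shao obtained the uniform rate of the independent case when $\varphi(n)=O(n^{-2-d})$. Peligrad obtained a slower rate when $\sum_j\varphi(2^j)^{1/2}<\infty$. See [10, Remark 4] for both results and an improvement of the latter.

This paper determines how slowly a φ-mixing sample may mix before the rate of [3] is lost, and how large the loss then is.

Let $\mathcal F_t=\sigma(X_i:i\le t)$ and $\mathcal G_t=\sigma(X_i:i\ge t)$, and define

$$\varphi(m)=\sup\{|P(B\mid A)-P(B)|:A\in\mathcal F_0,\ P(A)>0,\ B\in\mathcal G_m\}.$$

Let $\beta(m)$ be the total variation distance (supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$ and the product of their laws. Then $\beta(m)\le\varphi(m)$. The sample is *φ-mixing* if $\varphi(m)\to0$. We assume no rate for this convergence and no joint densities. Set

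$$b_*=\begin{cases}\sqrt{\dfrac{d+\lambda}{16\pi\lambda}},&\lambda\le d,\\[2mm] \dfrac1{\sqrt{8\pi}}\Big(1+\log\dfrac{1+3\lambda}{2+2\lambda}\Big)^{-1},&d=1<\lambda.\end{cases}\tag{2}$$

**Theorem 1.** *Suppose that $f$ satisfies the λ-condition, the sample is φ-mixing, and*

$$\limsup_{n\to\infty}\beta(n)\sqrt{\log n}/\log\log n<b_*.$$

*If $k=[n^{2\alpha}(\log n)^\gamma]$, then for a nonrandom constant $C$,*

$$\limsup_{n\to\infty}(n/\log n)^\alpha\Delta_n\le C\quad a.s.\tag{3}$$

*For each $b>b_*$ there is a φ-mixing sample, with density satisfying the λ-condition and with $\beta(n)\le b\log\log n/\sqrt{\log n}$ for large $n$, for which (3) fails for every $C$ and every choice of $k$.*

Theorem 2 of [3] is the case $d=1$, $\varphi\equiv0$. For Lipschitz densities on the line, $b_*=1/\sqrt{8\pi}$.

To treat slower mixing, call a positive nonincreasing function $\theta$ on $[1,\infty)$ *admissible* if:

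- $\theta(t)\to0$, and $\theta(t^x)/\theta(t)\to x^{-\nu}$ for all $x>0$ and some $\nu\in[0,1/2]$;
- for large $t$, the function $L_t=\theta(t)\sqrt{\log t}$ is nondecreasing and at least a positive multiple of $\log\log t$.

Put $x_0=\max\{\gamma,2\nu/(1+2\nu)\}$ and

$$h(x)=\begin{cases}\sqrt{2\nu}\,x^{-\nu-1/2},&\gamma\le x<x_0,\\ x_0^{-\nu}(1-x_0)^{-1/2},&x_0\le x\le1,\end{cases}\qquad K=\sqrt{8\pi}\int_\gamma^1h(x)\,dx.\tag{4}$$

When $\lambda\le d$, this gives $K=\gamma^{-\nu}\sqrt{8\pi(1-\gamma)}$. The function $h$ is continuous and nonincreasing. Since $x^{2\nu}(1-x)$ decreases on $[x_0,1]$,

$$\int_x^1h^2\le x^{-2\nu}\quad(\gamma\le x\le1),\qquad\text{with equality for }x\le x_0.\tag{5}$$

**Theorem 2.** *Suppose that $f$ satisfies the λ-condition, the sample is φ-mixing, and $\beta(n)\le\theta(n)$ for large $n$, with $\theta$ admissible. Let $\kappa>K$ and $M_n=\max\{\log n,e^{\kappa L_n}\}$. If $k=[n^{2\alpha}M_n^\gamma]$, then for a nonrandom constant $C$,*

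$$\limsup_{n\to\infty}(n/M_n)^\alpha\Delta_n\le C\quad a.s.$$

**Theorem 3.** *Let $\theta$ be admissible and $0<\kappa<K$. There is a stationary sample with density satisfying the λ-condition, with $\varphi(n)=O(\theta(n))$ and with $\beta(n)\le\theta(n)$ for large $n$, such that for every choice of $k$,*

$$P\Big\{\limsup_{n\to\infty}(ne^{-\kappa L_n})^\alpha\Delta_n=\infty\Big\}>0.$$

Theorem 1 follows by taking $\theta(t)=b\log\log t/\sqrt{\log t}$ for large $t$. Then $\nu=1/2$, $K=1/b_*$ and $e^{\kappa L_n}=(\log n)^{\kappa b}$. For $b<b_*$ choose $K<\kappa<1/b$ in Theorem 2, and for $b>b_*$ choose $1/b<\kappa<K$ in Theorem 3.

We do not decide the boundary case $b=b_*$. The upper bounds apply in particular if the rate is imposed on φ instead of β, but we claim optimality of the constants only for β.

The main step is Lemma 3. There the growth of the variance of a count appears as the mean of a quadratic statistic, and this statistic tests whether past and future are independent.

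## §2. Growth Rate of the Variance of Local Counts

In §§2–3 the assumptions of Theorem 2 are in force. The letters $C,c$ denote positive constants, independent of $n,N,x$ and of the function $g$ below. Fix $m_0$ with $\varphi(m_0)\le1/8$. We use Ibragimov's inequality [11]:

$$|\mathrm{Cov}(F,G)|\le2\varphi(m)^{1/2}\|F\|_2\|G\|_2,\qquad F\in L^2(\mathcal F_0),\ G\in L^2(\mathcal G_m).\tag{6}$$

The first lemma applies the Ottaviani and restarting arguments for φ-mixing sums (see Peligrad [12]) to a sloping boundary.

**Lemma 1.** *Let $S_t=\xi_1+\dots+\xi_t$, where $\xi_i$ is a fixed centered function, bounded by 3, of the $i$th term of a stationary sequence with $\varphi(m_0)\le1/8$. If $ES_t^2\le\sigma^2+vt$ for $t\le n$, then for $u\ge1$,*

$$P\Big\{\max_{t\le n}|S_t|>C\big(\sqrt{nvu}+(\sigma+1)u\big)\ \Big|\ \mathcal F_0\Big\}\le2e^{-u},\tag{7}$$

*where $C$ depends only on $m_0$. In particular, for $1\le q<\infty$,*

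$$\|S_n\|_q+\|E(S_n\mid\mathcal F_0)\|_\infty\le C_q\big(1+\max_{t\le n}\|S_t\|_2\big).\tag{8}$$

*Proof.* Let $b=3m_0$ and $\omega^2=\sigma^2+vt$. Suppose that $|S_i|$ first exceeds $x+b$ at time $i\le t$. With conditional probability at least $1-1/4-1/8$ we have $|S_t-S_{(i+m_0)\wedge t}|\le2\omega$, and then $|S_t|>x-2\omega$. Chebyshev's inequality gives

$$P\{\max_{i\le t}|S_i|>x+b\}\le16\omega^2/x^2,$$

the case $x<4\omega$ being trivial.

We may assume $v>0$ and obtain $v=0$ as a limit. Put $\delta=\sqrt{vu/n}$ and $y=20\sigma+1024v/\delta$. Splitting according to $2^iy\le\delta t+y<2^{i+1}y$, we get

$$P\{S_t>\delta t+y+b\text{ for some }t\le n\}\le\sum_{i\ge0}\frac{16(\sigma^2+2^{i+1}vy/\delta)}{4^iy^2}\le\frac18.$$

Let $\tau_j$ be the first $t\in[0,n]$ with $S_t-\delta t\ge j(y+4b)$, and $\tau_j=\infty$ if there is none. If $\tau_{j+1}<\infty$, the event just estimated occurs for the sums starting after $\tau_j+m_0$. Given $\mathcal F_{\tau_j}$, this has probability at most $1/4$. Hence $P(\tau_j<\infty\mid\mathcal F_0)\le4^{-j}$. Taking $j=\lceil u\rceil$ and repeating the argument for $-S_t$ proves (7). Integrating (7) with $v=0$ gives (8). ∎

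Now let $N\to\infty$, $J=\log N$, $p=N^{-\gamma+o(1)}$ and $s_0=\log(1/p)$. Let $g$ be any function with $|g|\le1$ and $\mu(g\ne0)\le p$. All estimates will be uniform in $g$.

Adjoin i.i.d. symmetric signs $\zeta_i$ independent of the sample. This changes neither φ nor β. Put

$$\xi_i=g(X_i)-Eg(X_i)+\sqrt p\,\zeta_i,\qquad S_n=\xi_1+\dots+\xi_n.$$

With $z_s=1-e^{-s}$, define

$$V(s)=\sum_{j\in Z}z_s^{|j|}E\xi_0\xi_j,\qquad \sigma_s^2=e^sV(s),$$

$$U_s=\sigma_s^{-1}\sum_{i\ge0}z_s^i\xi_{-i},\qquad T_s=\sigma_s^{-1}\sum_{i\ge0}z_s^i\xi_{1+i}.$$

The function $V$ is a Poisson integral of the spectral measure, so $V\ge p$. Comparison of the Fejér and Poisson kernels gives

$$ES_n^2\le5nV(\log n).\tag{9}$$

Multiplying out the series gives the identities

$$(\log V)'(s)=2EU_sT_s,\qquad EU_sU_t=ET_sT_t=\frac{V(s)+V(t)}{2(1-z_sz_t)\sigma_s\sigma_t}.\tag{10}$$

In particular $\|U_s\|_2=\|T_s\|_2\le1$. Since $\sigma_sT_s=(1-z_s)\sum_{n\ge1}z_s^{n-1}S_n$, subadditivity gives

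$$\|\sigma_sT_s\|\le3\max_{n\le e^s}\|S_n\|.\tag{11}$$

This holds for every $L^q$ norm and for the seminorm $\|E(\cdot\mid\mathcal F_0)\|_\infty$. In $L^q$ it also holds for $U_s$. Write $\tau$ for the time shift.

**Lemma 2.** *For large $N$ the following hold, uniformly in $s\ge s_0$.*

1) *$ES_n^2\le Cnp$ for $n\le2/p$, and $V(s_0)\le Cp$.*

2) *$|(\log V)'(s)|\le o(1)+Ce^{-(s-s_0)/2}$.*

3) *$\|T_s\|_q\le C_q$. If $H\ge1/p$ and $0\le l\le H$, then $\|T_s\circ\tau^l-T_s\|_q\le C_q(He^{-s})^{1/4}$. The same holds for $U_s$.*

*Proof.* 1) Let $\ell=[1/(8p)]$. Let $\omega$ be the essential supremum of the expected number of visits to $\{g\ne0\}$ during $(0,\ell]$, given $\mathcal F_0$. A visit during $(m_0,\ell]$ has conditional probability at most $1/4$. Stopping at the first such visit gives $\omega\le m_0+(1+\omega)/4$, so $\omega\le C$.

Thus each visit is followed by at most $C$ further visits on average within time $2/p$. The number of visits up to time $n\le2/p$ therefore has second moment at most $Cnp$. This bounds $ES_n^2$, and (10)–(11) then bound $V(s_0)$.

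2) The first $m=\lceil1/p\rceil$ terms of $T_s$ have $L^2$ norm at most $C/\sigma_s\le Ce^{-(s-s_0)/2}$, by 1) and partial summation. Apply (6) to $U_s$ and the remaining terms, and use (10).

3) By 2),

$$V(t)\le Ce^{|s-t|/2}V(s)\qquad(s,t\ge s_0).\tag{12}$$

Together with 1), (8), (9) and $V\ge p$, this gives

$$\max_{n\le H}\|S_n\|_q\le C_q\sigma_s(He^{-s})^{1/4}\qquad(1/p\le H\le e^s).$$

Now (11) bounds $\|T_s\|_q$, which also settles the case $H>e^s$. For $H\le e^s$, use

$$T_s-z_s^l\,T_s\circ\tau^l=\sigma_s^{-1}\sum_{i<l}z_s^i\xi_{1+i},$$

partial summation, and $1-z_s^l\le He^{-s}$. The argument for $U_s$ is the same. ∎

**Lemma 3.** *Uniformly over $s_1\in[s_0,J]$ and measurable functions $w$ with $|w|\le1$,*

$$\Big|\int_{s_1}^Jw(s)(\log V)'(s)\,ds\Big|\le\sqrt{8\pi}\,\theta(e^{s_1})\Big(\int_{s_1}^Jw^2\Big)^{1/2}+o(L_N).\tag{13}$$

*Proof.* Let $m=\lceil e^{s_1}\rceil$ and

$$Q=\int_{s_1}^Jw(s)\,U_s\,(T_s\circ\tau^m)\,ds.$$

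Define $Q'$ in the same way, with $T_s$ computed from an independent copy of the sequence. The laws of $Q$ and $Q'$ are within $\beta(m)\le\theta(e^{s_1})=O(\theta(N))$ in total variation. By (10) and Lemma 2,

$$EQ=\frac12\int_{s_1}^Jw\,(\log V)'+O(1),\qquad EQ'=0.\tag{14}$$

Also $\mathrm{Var}\,Q'=\iint w(s)w(t)(EU_sU_t)^2\,ds\,dt$. By (10) and (12), $(EU_sU_t)^2\le Ce^{-|s-t|/2}$. By Lemma 2, this kernel tends to $1/(4\cosh^2((s-t)/2))$ when $s-t$ is fixed and $s-s_0\to\infty$. The limiting kernel has integral 1 in $s-t$. Dominated convergence and Young's inequality give

$$\mathrm{Var}\,Q'\le\int_{s_1}^Jw^2+o(J).\tag{15}$$

Put $B=\sqrt{\log J}$, so that $B/\sqrt J=o(\theta(N))$. We claim that for $R=Q$ and for $R=Q'$, uniformly for bounded $t$,

$$Ee^{it(R-ER)/\sqrt J}=e^{-t^2\mathrm{Var}R/(2J)}+O(B/\sqrt J).\tag{16}$$

In both cases $R$ is a function of a stationary sequence with φ-coefficients at most $2\varphi$. Truncate the series for $U_s,T_s$ after $\lceil B^4e^s\rceil$ terms. This changes $R$ by $O(Je^{-B^4})$ in $L^2$, which is negligible. Part 3) of Lemma 2 remains valid, because each discarded tail is a shift of the full series multiplied by a number in $[0,1]$.

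Write the truncated, centered integral as $\sum_jR_j$, where $R_j$ comes from $s\in[s_1+j-1,s_1+j)$. Each $R_j$ is centered and has bounded moments of every order.

*Dependence between scales.* Let $F$ be a function of $R_1,\dots,R_j$, and let $r\ge1$. Suppose that $\|G\|_2\le c_G$ and

$$\|G\circ\tau^l-G\|_2\le c_Ge^{-r/8}\qquad\text{for }0\le l\le H=e^{s_1+j+r/2}.$$

Then, with $\mathrm{Cov}(F,G)=EFG-EF\,EG$,

$$|\mathrm{Cov}(F,G)|\le CBe^{-r/8}\|F\|_2\,c_G.\tag{17}$$

Indeed, $F$ depends only on times in $[-\ell,\ell]$, where $\ell=\lceil3B^4e^{s_1+j}\rceil$. Let $\bar F$ be the average of $F\circ\tau^l$ over $l=0,3\ell,\dots,3\ell(2^a-1)$, with $a\ge0$ maximal such that these shifts are at most $H$. By (6), applied to real and imaginary parts, each doubling of the number of shifts multiplies the variance of the average by at most $2^{-1/2}$ for large $N$. Hence

$$\|\bar F-EF\|_2\le2^{-a/4}\|F\|_2\le CBe^{-r/8}\|F\|_2.$$

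By stationarity, $\mathrm{Cov}(F,G)=\mathrm{Cov}(F\circ\tau^l,G\circ\tau^l)$. So $\mathrm{Cov}(F,G)$ differs from $\mathrm{Cov}(\bar F,G)$ by at most $c_Ge^{-r/8}\|F\|_2$. This proves (17).

*Characteristic functions.* We use a telescoping expansion of the kind familiar from Lindeberg's method for dependent variables (see Rio [13]). Put

$$u=t/\sqrt J,\qquad D_j=e^{iuR_j}-1,\qquad Z_j=e^{iu(R_1+\dots+R_j)},\qquad\psi_j=EZ_j.$$

By Lemma 2 and Hölder's inequality, for $l,l'\ge j+r$ we may apply (17) to $G=R_l$ or $R_l^2$ with $c_G=C$, and to $G=D_lR_{l'}$ with $c_G=C|u|$. Since $Z_{j-1}=1+\sum_{l<j}Z_{l-1}D_l$, we have

$$EZ_{j-1}R_j^2=\psi_{j-1}ER_j^2+O(B|u|),$$

$$EZ_{j-1}R_j=\sum_{l<j}\psi_{l-1}ED_lR_j+\sum_{l'<l<j}\mathrm{Cov}(Z_{l'-1}D_{l'},D_lR_j).$$

Applying (17) across the larger of the two gaps bounds each term of the double sum by $CBu^2e^{-\max(l-l',j-l)/8}$. That sum is therefore $O(Bu^2)$. Moreover,

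$$ED_lR_j=iuER_lR_j+O(Bu^2e^{-(j-l)/8}),\qquad |ER_lR_j|\le CBe^{-(j-l)/8},$$

and $|\psi_{l-1}-\psi_{j-1}|\le C|u|(j-l)$. Expanding $D_j$ to second order in $\psi_j-\psi_{j-1}=EZ_{j-1}D_j$ now gives

$$\psi_j=e^{-u^2v_j/2}\psi_{j-1}+O(B|u|^3),\qquad v_j=ER_j^2+2\sum_{l<j}ER_lR_j=O(B).$$

The covariance bound also gives $\sum_{j>l}v_j\ge-CB$ for every $l$. Iteration over the at most $J+1$ indices proves (16).

*Comparison of the two laws.* It suffices to argue along subsequences on which $\mathrm{Var}\,Q'/J\to\sigma^2$. The characteristic functions of $Q/\sqrt J$ and $Q'/\sqrt J$ differ by $o(1)$. Hence (16) forces $\mathrm{Var}\,Q/J\to\sigma^2$ and $EQ/\sqrt J\to0$.

Let $Z$ be standard normal and $\varepsilon>0$. There is an odd trigonometric polynomial $\chi$, of some period, with

$$|\chi|\le1,\qquad E\chi'(\sigma Z)\ge\sqrt{2/\pi}\,/(\sigma+\varepsilon).$$

If $\sigma=0$, take a sine of high frequency. If $\sigma>0$, use $E\chi'(\sigma Z)=\sigma^{-1}EZ\chi(\sigma Z)$ and take a Fejér mean of a square wave of long period. By (16),

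$$E\chi(Q/\sqrt J)-E\chi(Q'/\sqrt J)=\frac{EQ}{\sqrt J}\big(E\chi'(\sigma Z)+o(1)\big)+o(\theta(N)).$$

The left side is at most $2\theta(e^{s_1})$ in absolute value. Therefore

$$|EQ|\le\sqrt{2\pi J}\,(\sigma+\varepsilon)\theta(e^{s_1})+o(L_N).$$

Since $\varepsilon$ is arbitrary, (14) and (15) give (13). ∎

**Lemma 4.** *If $\kappa'>K$ and $N$ is large, then $ES_n^2\le e^{\kappa'L_N}np$ for all $n\le N$ and all $g$ as above.*

*Proof.* Let $x\mapsto s(x)$ be the increasing affine map of $[\gamma,1]$ onto $[s_0,J]$, with inverse $t\mapsto x(t)$. Uniformly in $x$, we have $s(x)/J\to x$ and $\theta(e^{s(x)})/\theta(N)\to x^{-\nu}$.

Let $\omega$ be the positive measure with $\omega([\gamma,x])=1/h(x)$. It is carried by $[\gamma,x_0]$. For $s\in[s_0,J]$, put $w_x(t)=h(x(t))1\{s(x)\le t\le s\}$. Then $\int w_x\,\omega(dx)=1$ on $[s_0,s]$. Apply Lemma 3 to $w_x/h(\gamma)$ with $s_1=s(x)$, and use (5):

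$$\log\frac{V(s)}{V(s_0)}\le\Big(\sqrt{8\pi}\int x^{-2\nu}\omega(dx)+o(1)\Big)L_N.$$

By the equality in (5) and Fubini's theorem, the integral equals $\int_\gamma^1h^2/h=\int_\gamma^1h$. The lemma follows from (9) and part 1) of Lemma 2. ∎

## §3. Strong Convergence Rate of $\sup_x|\hat f_n(x)-f(x)|$

Fix $\kappa'\in(K,\kappa)$ and put $\Lambda=e^{\kappa'L_N}$. Admissibility gives $\Lambda=N^{o(1)}$ and $J\le\Lambda^C$. As before, $p=N^{-\gamma+o(1)}$ and $N$ is large. Let $\mu_n$ be the empirical measure, and set

$$S^*(A)=\max_{n\le N}n|\mu_n(A)-\mu(A)|.$$

**Lemma 5.** *Let $\mathcal A$ be a countable family of sets with $\mu(A)\le p$, and fix $b\ge1$.*

1) *If $\sum_A\mu(A)\le N^b$, then $P\{\sup_{\mathcal A}S^*>C\sqrt{Np\Lambda J}\}\le J^{-2}$.*

2) *If $\sum_A1_A\le\Lambda^b$, then $P\{\sup_{\mathcal A}S^*>C\sqrt{NpM_N}\}\le J^{-2}$.*

*Proof.* In both cases $\sum_A\mu(A)\le N^b$. Collect the sets with $\mu(A)<1/N$ into at most $N^{b+1}+1$ groups, each of total mass at most $2/N$. If $G$ is the union of the group containing $A$, then $S^*(A)\le S^*(G)+2$. By Lemma 4 with $p/\Lambda$ in place of $p$, the count of $G$ up to time $n\le N$ has variance at most $np$. So (7), with $u=CJ$, bounds $S^*$ on all these sets by $C\sqrt{NpJ}$, outside probability $1/N$.

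At most $N^{b+1}$ sets remain. For them 1) follows from Lemma 4 and (7) with $u=CJ$.

For 2), let $V_A$ be the function $V$ for $g=1_A$. Call $A$ *bad* if $\int_{s_0}^J|(\log V_A)'|>1$. If $A$ is not bad, its counts have variance at most $Cnp$, by (9) and Lemma 2. Then (7) again gives the bound $C\sqrt{NpJ}$ for all such sets, outside probability $1/N$.

Put $D=\Lambda^b$ and $M=\lceil(JD\Lambda)^5\rceil=N^{o(1)}$. We show that fewer than $M$ sets are bad. Otherwise select $M$ bad sets, and for $s\in[s_0,J]$ put

$$Y_A=(pe^s)^{-1/2}E\Big(\sum_{i\ge0}z_s^i\big(1_A(X_{1+i})-\mu(A)\big)\ \Big|\ \mathcal F_0\Big).$$

By (10), $|(\log V_A)'(s)|\le2\|Y_A\|_2$. Lemma 4, (8) and (11) give $|Y_A|\le C\sqrt\Lambda$ a.s. Apply the same three results, with $Mp$ in place of $p$, to $g=D^{-1}\sum_A\pm1_A$ for every choice of signs. This gives $\sum_A|Y_A|\le CD\sqrt{\Lambda M}$ a.s.

Hence $\sum_AY_A^2\le CD\Lambda\sqrt M$. By the Cauchy–Schwarz inequality,

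$$M<\int_{s_0}^J\sum_A|(\log V_A)'|\le CJM^{3/4}(D\Lambda)^{1/2},$$

which contradicts the choice of $M$.

Thus at most $e^{CL_N}$ sets are bad. Apply Lemma 4 and (7) to them, with $u$ a large multiple of $L_N$. Outside probability $J^{-3}$, they all satisfy $S^*(A)\le C\sqrt{Np\Lambda L_N}\le C\sqrt{NpM_N}$. ∎

**Lemma 6.** *Let $\mathcal B_N$ consist of the balls $B(x,\rho)$ with $N^{-2}\le\rho\le1$ and $\rho^d\sup_{B(x,2\rho)}f\le p$. Outside an event of probability at most $2J^{-2}$,*

$$\sup_{\mathcal B_N}S^*\le C\sqrt{NpM_N}.$$

*Proof.* For small $\varepsilon$, let $\mathcal N_\varepsilon$ consist of the balls with radius $r=(1-\varepsilon)^i\in[N^{-3},2]$, $i\in Z$, and center in $(\varepsilon r/\sqrt d)Z^d$. Each point lies in at most $CJ\varepsilon^{-d-1}$ of them. For every $x$ and $N^{-2}/2\le\rho\le2$, some member lies between $B(x,(1-3\varepsilon)\rho)$ and $B(x,\rho)$.

Each ball of $\mathcal B_N$ therefore lies between two members of $\mathcal N_{1/N}$ whose masses differ by at most $Cp/N$, and which satisfy $|A|\sup_Af\le Cp$. It suffices to bound $S^*(A)$ for these members.

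Each such $A$ contains some $A^\circ\in\mathcal N_{1/\Lambda}$ with $\mu(A\setminus A^\circ)\le Cp/\Lambda$. Apply part 2) of Lemma 5, with $Cp$ in place of $p$, to the distinct sets $A^\circ$. Apply part 1), with $Cp/\Lambda$ in place of $p$, to the sets $A\setminus A^\circ$, whose total mass is at most $N^{d+2}$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 2.* The λ-condition and the symmetry of balls give

$$\Big|\frac{\mu(B(x,\rho))}{|B(x,\rho)|}-f(x)\Big|\le C_f\rho^\lambda.\tag{18}$$

Taking $\rho=1$ shows that $f$ is bounded. For $y\in B(x,2\rho)$ we have $B(y,\rho)\subset B(x,3\rho)$, so (18) also gives

$$\sup_{B(x,2\rho)}f\le C(f(x)+\rho^\lambda).\tag{19}$$

Let $N$ run through the powers of 2, and let $N/2<n\le N$. The monotonicity of $\theta$ and $L$ gives $M_n\asymp M_N$. Put $r=(M_n/n)^\alpha$ and $p=C_0(M_N/N)^\gamma$. By Lemma 6 and the Borel–Cantelli lemma, almost surely for all large $n$,

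$$|\mu_n(B)-\mu(B)|\le C_1rk/n\qquad(B\in\mathcal B_N).\tag{20}$$

We finish with the usual comparison of balls, as in [3, 6]. Let $C_2$ be large. Take $t=f(x)+C_2r$, and also $t=f(x)-C_2r$ when $f(x)\ge2C_2r$. Let $B_t$ be the ball about $x$ of volume $k/(nt)$.

In both cases $t\ge\max\{C_2r,f(x)/2\}$. Since $k/n\le r^{(d+\lambda)/\lambda}$, the radius of $B_t$ satisfies $\rho^\lambda\le r$. By (19), $B_t\in\mathcal B_N$ for large $n$, with $C_0$ chosen independently of $C_2$. Now (18) and (20) give

$$\big|\mu_n(B_t)/|B_t|-f(x)\big|\le C_fr+C_1rt<C_2r$$

for large $n$, provided $C_2>C_f+C_1(\sup f+1)$.

So the first ball contains fewer than $k$ observations, and the second, when defined, contains more than $k$. Since $\hat f_n\ge0$, it follows that $|\hat f_n(x)-f(x)|\le2C_2r$ for all $x$. ∎

## §4. Lower Bound for $\sup_x|\hat f_n(x)-f(x)|$

In this section $\theta$ is admissible, $0<\kappa<K$ and $J=\log N$. Constants do not depend on $N$. We build a Gaussian autoregression and then modify it on rare occasions to make it φ-mixing. The description of Gaussian dependence by Hankel matrices and the $H^{1/2}$ seminorm goes back to Helson, Sarason, Ibragimov and Solev; see [14].

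**Lemma 7.** *There is $\varepsilon>0$ with the following property. For every large $N$ there are a positive integer $q\le N^{1-\gamma-\varepsilon/2}$ and a stationary sequence of signs $(\eta_t)$, equal in law to $(-\eta_t)$, with mixing coefficients $\varphi^\circ,\beta^\circ$, such that*

$$\varphi^\circ(m)\le(C\theta(N))^{1+[(m-1)/(2q)]}\qquad(m\ge1),\tag{21}$$

$$\beta^\circ(m)\le(1-\varepsilon+o(1))\,\theta(mN^\gamma)\qquad\text{uniformly for }1\le m\le N,\tag{22}$$

$$P\{\eta_1+\dots+\eta_n\ge(ne^{\kappa L_N})^{1/2}\}\ge c\qquad(N^{1-\gamma-\varepsilon}\le n\le N).\tag{23}$$

*Proof.* Choose $\varepsilon\in(0,1-\gamma)$ with $\kappa_1=\sqrt{8\pi}(1-\varepsilon)\int_\gamma^{1-\varepsilon}h>\kappa$. Put $\ell=[N^{1-\gamma-\varepsilon}]$, $u=\lceil J\rceil$, $q=u\ell$, and

$$d_j=(1-\varepsilon)\sqrt{2\pi/J}\;\theta(N)\,h\Big(\gamma+\frac{\log j}J\Big),\qquad G(z)=\sum_{j=1}^\ell\frac{d_j}jz^j.$$

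Then $2G(1)=(\kappa_1+o(1))L_N=o(\sqrt J)$. Define

$$A(z)=\sum_{i=0}^u\frac{(-G(z))^i}{i!}=1-\sum_{j=1}^qc_jz^j.$$

On the closed unit disc $Ae^G=1+O(N^{-20})$, so $A$ has no zero there. Let $Y$ be the stationary Gaussian solution of $Y_t=\sum_jc_jY_{t-j}+W_t$, with $W_t$ i.i.d. standard normal.

*Dependence in $Y$.* The variables $W_{-s}$, $s\ge0$, form an orthonormal basis of the linear past. The backward innovations $Y_t-\sum_jc_jY_{t+j}$, $t\ge m$, form one of the linear future from time $m$. Their cross-covariance matrix is $\Gamma_m(A/\bar A)$, where, in terms of Fourier coefficients on the circle,

$$\Gamma_m(F)=\big(\hat F(-t-s)\big)_{t\ge m,\ s\ge0}.$$

This matrix has rank at most $q$. Its singular values $\rho_i$ are the canonical correlations.

We have $A/\bar A=e^{i\psi}+O(N^{-20})$, where $\psi(\omega)=-2\sum_jd_j\sin(j\omega)/j$. The $d_j$ are nonincreasing, and the partial sums of $\sum\sin(j\omega)/j$ are uniformly bounded. Hence $\psi$ and all its partial sums are $O(d_1)$. Since $\|\Gamma_m(F)\|\le\|F-1\|_\infty$,

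$$\max_i\rho_i\le C\theta(N)/\sqrt J.\tag{24}$$

Split $\psi=\psi_1+\psi_2$, where $\psi_1$ contains the terms with $j\le m'=[(m-1)/u]$. The Taylor polynomial $\Pi$ of order $u$ for $e^{i\psi_1}$ has trigonometric degree at most $m-1$ and error $O(N^{-20})$. After reindexing rows, $\Gamma_m(\Pi e^{i\psi_2})$ is the product of $\Gamma_1(e^{i\psi_2})$ and the Toeplitz matrix of $z^{m-1}\Pi$. The latter has norm at most $1+o(1)$. Using the rank bound to control the errors, we obtain for the Hilbert–Schmidt norms

$$\delta_m:=\|\Gamma_m(A/\bar A)\|_{HS}\le(1+o(1))\|\Gamma_1(e^{i\psi_2})\|_{HS}+O(N^{-19}).$$

Here $\|\Gamma_1(F)\|_{HS}^2=\sum_{j\ge1}j|\hat F(-j)|^2$. The identity

$$\sum_{j\in Z}|j||\hat F(j)|^2=\frac1{4\pi^2}\iint\frac{|F(\omega)-F(\omega')|^2}{|e^{i\omega}-e^{i\omega'}|^2}\,d\omega\,d\omega'$$

shows that $\|\Gamma_1(e^{i\psi_2}-1-i\psi_2)\|_{HS}\le C\|\psi_2\|_\infty\|\Gamma_1(\psi_2)\|_{HS}$. Therefore, by (5), uniformly for $m\le N$,

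$$\delta_m\le(1+o(1))\Big(\sum_{m'<j\le\ell}\frac{d_j^2}j\Big)^{1/2}+O(N^{-19})\le\sqrt{2\pi}\,(1-\varepsilon+o(1))\,\theta(mN^\gamma).\tag{25}$$

Let $Z_i,Z_i'$ be the canonical variables. By Mehler's expansion, the density of their joint law with respect to the product law is $1+\sum_i\rho_iZ_iZ_i'$ plus a remainder of squared $L^2$ norm

$$\prod_i(1-\rho_i^2)^{-1}-1-\delta_m^2=O(\delta_m^4).$$

Under the product law, conditioning on the $Z_i$ gives $E|\sum_i\rho_iZ_iZ_i'|\le\sqrt{2/\pi}\,\delta_m$. Hence

$$\beta_Y(m)\le\delta_m/\sqrt{2\pi}+O(\delta_m^2).\tag{26}$$

*The modified chain.* Define $x_t\in R^q$ by $x_t(j)=\sum_{s=0}^{q-j}c_{j+s}Y_{t-s}$. Let $\mathsf S$ be the left shift on $R^q$, filling with zero, and let $\mathbf c=(c_1,\dots,c_q)$. Then

$$Y_t=x_{t-1}(1)+W_t,\qquad x_t=\mathsf Sx_{t-1}+Y_t\mathbf c.\tag{27}$$

The future from time 1 has the same linear span as the variables $W_j+x_0(j)$, $j\ge1$, where $x_0(j)=0$ for $j>q$. So the covariance matrix of $x_0$ has eigenvalues $\rho_i^2/(1-\rho_i^2)$, computed for $m=1$. By (24)–(25), its trace is $O(\theta(N)^2)$ and its norm is $O(\theta(N)^2/J)$. Gaussian concentration gives

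$$P\{|x_t|>R/2\}\le N^{-20},\qquad R=C_3\theta(N),\tag{28}$$

for a large constant $C_3$. The same bound holds for (27) started from 0, whose covariance is smaller.

Modify (27) by resetting the state to 0 whenever its new norm would exceed $R$. Compare the modified chain $\tilde x$, started at any $x$ with $|x|\le R$, with the unmodified chain $x^\circ$ started at 0. Regard both as functions of the same outputs $Y_1,Y_2,\dots$, and let $T$ be the first time that $|x_t^\circ|>R/2$.

Until a reset, $\tilde x_t-x_t^\circ=\mathsf S^tx$. A first reset before $T$ must therefore occur at a time $s<q$. After it the difference is $-\mathsf S^{t-s}x_s^\circ$, so no second reset occurs before $T$. Consequently

$$\sum_{0\le t<T}(\tilde x_t(1)-x_t^\circ(1))^2\le5R^2/4,\qquad \tilde x_{2q}=x_{2q}^\circ\ \text{ if }T>2q.$$

The two output laws, stopped at $T\wedge2q$, thus have Kullback–Leibler divergence at most $5R^2/8$. By Pinsker's inequality and (28), the two laws of the first $2q$ outputs together with the final state are within $2R$ in total variation.

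For any two initial states of the modified chain, these laws are therefore within $4R$. By contraction, the modified chain has a unique stationary law, which is symmetric. The laws of $(Y_t)_{t>2qj}$ from any two initial states are within $(4R)^{j+1}$. Let $\eta_t$ be the sign of the output of the stationary modified chain. Then (21) holds.

Next run both chains with the same innovations from time $-N^2$, starting from the stationary Gaussian state (reset if necessary). By (28) and the contraction, the two stationary laws of states and outputs on $[0,2N]$ are within $O(N^{-17})$. In each chain the past acts only through $x_0$, and the outputs after time $2N$ are generated from $x_{2N}$. In the Gaussian chain $x_{2N}$ is a function of $Y_{N+1},\dots,Y_{2N}$. Hence

$$\beta^\circ(m)\le\beta_Y(m)+O(N^{-17})\qquad(m\le N),$$

and (22) follows from (25)–(26).

*The sums.* Let $\ell\le n\le N$. For $|\omega|\le1/n$ we have $G(e^{i\omega})=G(1)+o(1)$. The spectral formula gives $\mathrm{Var}\sum_{t=1}^nY_t\ge cne^{2G(1)}$ for the Gaussian chain. In that chain $\mathrm{Var}\,Y_0\le2$ and

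$$E(Y_s\,\mathrm{sign}\,Y_t)=\sqrt{2/\pi}\;EY_sY_t/\|Y_0\|_2.$$

By the Cauchy–Schwarz inequality, the sum of its signs also has variance at least $cne^{2G(1)}$. The total variation bound above transfers this to $\Sigma_n=\eta_1+\dots+\eta_n$.

By (6) and (21), sums over adjacent blocks have correlation at most $1/2$ in absolute value. Thus $E\Sigma_t^2\le\frac43E\Sigma_n^2$ for $t\le n$, and (8) gives $\|\Sigma_n\|_4\le C\|\Sigma_n\|_2$. Since $\kappa_1>\kappa$, the Paley–Zygmund inequality and symmetry give (23). ∎

*Proof of Theorem 3.* Choose a compactly supported density $f$ satisfying the λ-condition, equal to a positive multiple of $|x|^\lambda$ on $B(0,1)$, and equal to a constant $f_0>0$ on another ball disjoint from it.

Take a rapidly increasing sequence $N_j$, and put $\Lambda_j=e^{\kappa L_{N_j}}$ and $p_j=(\Lambda_j/N_j)^\gamma$. In the ball where $f=f_0$, choose pairwise disjoint balls $A_j^+,A_j^-$, $j\ge1$, with $\mu(A_j^\pm)=p_j/2$.

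Let $(X_i')$ be i.i.d. with density $f$. Let $\eta^j$ be the sequence of Lemma 7 for $N_j$, all these sequences being independent. Define counters by

$$Z_j(0)=0,\qquad Z_j(i)-Z_j(i-1)=1\{X_i'\in A_j^+\cup A_j^-\}.$$

If $X_i'\in A_j^+\cup A_j^-$, let $X_i$ be the corresponding point, under translation, of the ball whose sign is $\eta^j_{Z_j(i)}$. Otherwise let $X_i=X_i'$. Since the $\eta^j$ are stationary, symmetric and independent of $X'$, the sequence $X$ is stationary with density $f$.

*Mixing coefficients.* Given $X'$, the variables $(X_i)_{i\le0}$ use only signs of index at most 0. The variables $(X_i)_{i\ge r}$ use only the signs $\eta^j_t$ with $t>Z_j(r-1)$. Replacing the latter by independent stationary copies makes past and future independent and preserves their laws. It follows that

$$\beta(r)\le\sum_jE\beta_j^\circ(1+Z_j(r-1)),\qquad \varphi(r)\le\sum_jE\varphi_j^\circ(1+Z_j(r-1)).\tag{29}$$

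Consider the $j$th terms and drop the index $j$. Here $Z=Z(r-1)$ is binomial with parameters $r-1,p$. By (21), both terms are at most $C\theta(N)$ for every $r$.

For $r>N$ we have $p/q\ge N^{-1+\varepsilon/2}\ge r^{-1+\varepsilon/2}$. Both terms are then at most

$$C\theta(N)E2^{-Z/(2q)}\le C\theta(N)e^{-(r-1)p/(4q)}\le\theta(N)/r.$$

For $r\le N$, since $p\ge N^{-\gamma}$, we have $(1+Z)N^\gamma\ge\max\{N^\gamma,r/J\}$ with probability $1-o(1)$, uniformly in $r$. By (22) and admissibility, the β-term is at most $(1-\varepsilon/2)\theta(r)$ when $N$ is large.

Choose the $N_j$ so sparse that $C\sum_{i>j}\theta(N_i)\le\varepsilon\theta(N_j)/4$. For $N_{j-1}<r\le N_j$, (29) then gives

$$\beta(r)\le(1-\varepsilon/4)\theta(r)+O(1/r),\qquad\varphi(r)=O(\theta(r)).$$

These are the required mixing bounds.

*The error.* Take $n=N=N_j$, and again drop $j$. Note that

$$\sqrt{\Lambda/(Np)}=p^{\lambda/(d+\lambda)}=(\Lambda/N)^\alpha.$$

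We use the fact that a binomial variable with integer mean is at least its mean with probability at least $1/2$ [15].

*Case A: $k\le Np/2$.* With probability at least $3/4$ we have $|Z(N)-Np|\le2\sqrt{Np}$, and this event is independent of $\eta$. By (23), with probability at least $c$ the number $Z^+$ of observations in $A^+$ satisfies

$$Z^+\ge\frac{Np}2\Big(1+\frac12(\Lambda/N)^\alpha\Big).$$

Given the counters and the signs, these observations are independent and uniform on $A^+$. With conditional probability at least $1/2$, the concentric ball of volume $k|A^+|/Z^+$ contains at least $k$ of them. At its center $x$ we then have

$$\hat f_N(x)\ge\frac{Z^+}{N|A^+|}\ge f_0+\frac{f_0}2(\Lambda/N)^\alpha.$$

*Case B: $k>Np/2$.* The observations in $B(0,1)$ are those of the i.i.d. sequence $X'$. If $k/N\le\mu(B(0,1))$, choose $\rho$ with $\mu(B(0,\rho))=k/N$. With probability at least $1/2$ we have $a_N(0)\le\rho$, and then

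$$\hat f_N(0)-f(0)\ge c(k/N)^{\lambda/(d+\lambda)}\ge c(\Lambda/N)^\alpha.$$

For larger $k$, compactness of the support gives $\hat f_N(0)\ge c$.

In both cases $P\{\Delta_{N_j}\ge c(\Lambda_j/N_j)^\alpha\}\ge c$ for all large $j$. So with probability at least $c$ these events occur infinitely often. Carrying out the construction with a number in $(\kappa,K)$ in place of $\kappa$ proves Theorem 3. ∎
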